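# AVERAGE OPTIMALITY IN SEMI-MARKOV CONTROL MODELS ON BOREL SPACES: UNBOUNDED HOLDING TIMES AND A CONVERSE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns semi-Markov control models (SMCMs) on Borel spaces, with nonnegative unbounded costs and possibly non-compact action sets. We ask what must be assumed about the holding times for the vanishing discount method to produce an average cost optimal stationary policy.

In discrete time the method needs only semicontinuity, inf-compactness, a finite optimal cost and a pointwise bound on the relative discounted values. See Hernández-Lerma [5] and Schäl [11], and also [2,3], where only a lower limit of the relative values has to be finite. Zhang [17] obtained the analogue for continuous-time Markov models with running costs. Sennott [12] and Vega-Amaya [13] brought the method to SMCMs. Our starting point is Theorem (5.3) of [13]. It assumes bounded mean holding times, and Remark (5.5) of that paper leaves the unbounded case open. Other results for SMCMs [6,9,10,14,15] rest on stability or growth conditions. Among them, [14] allows unbounded mean holding times, while [6,10] treat both of the usual average criteria for uniformly integrable holding times, a condition also used in [16].

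Let $g$ be the upper limit, as $\alpha\downarrow0$, of $\alpha$ times the least $\alpha$-discounted cost. Our main result, Theorem (5.5), has three groups of hypotheses:

a) setwise or weak semicontinuity, with inf-compactness (Assumption (4.1));

b) finiteness of $g$ and of the lower limit of the relative values (Assumption (5.2));

c) two inequalities that restrict a holding time only when its running cost is below, or slightly above, $g$ (Assumption (5.3)).

It gives the optimality inequality and a stationary policy that is optimal for the time-average cost. The mean holding times may be unbounded, and neither ergodicity nor regularity is required. Under a regularity condition, the same policy is optimal for the ratio-average cost studied in [13].

Theorem (6.1) is a converse. For $g>0$, it determines exactly which regular families of running costs and holding time laws guarantee an optimal stationary policy in every model that is built from them and satisfies a) and b). In particular, bounded mean holding times are neither necessary nor sufficient. There is a countable model with two actions, mean holding times in $[1,2]$ and pointwise bounded relative values in which no policy at all is optimal. Remark (5.12) explains how this bears on [13].

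Sections 2 and 3 describe the model and the criteria. Section 4 collects what is needed about discounting. The main theorem is proved in Section 5 and its converse in Section 6. Routine proofs are left to the Appendix.

## 2. The semi-Markov control model

Measurability always means Borel measurability. We write $c^+=\max\{c,0\}$.

*Definition (2.1).* An SMCM consists of:

a. nonempty Borel spaces $X$ and $A$ of states and actions;

b. sets $A(x)\subset A$ such that $K:=\{(x,a):a\in A(x)\}$ is Borel and the set $\mathbb F$ of measurable maps $f$ with $f(x)\in A(x)$ for all $x$ is nonempty;

c. a stochastic kernel $Q$ on $X$ given $K$;

d. distribution functions $F(\cdot|x,a,y)$ on $[0,\infty)$, measurable in $(x,a,y)$;

e. measurable functions $D,d:K\to[0,\infty)$, the *lump cost* and the *running cost*.

If action $a$ is taken in state $x$, the holding time $\delta$ and the next state $y$ have the joint law
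$$q(dt,dy|x,a):=F(dt|x,a,y)\,Q(dy|x,a).$$
The amount $D(x,a)$ is paid at once, and cost then accrues at the rate $d(x,a)$ for $\delta$ units of time. We denote the distribution function of $\delta$ by $H(\cdot|x,a)$. Its mean $\tau(x,a)$ is assumed finite for each $(x,a)$.

*Definition (2.2).* A policy $\pi$ is a sequence of stochastic kernels that select $a_n\in A(x_n)$ given $(x_0,a_0,\delta_1,x_1,\dots,\delta_n,x_n)$. Each $f\in\mathbb F$ defines the *stationary* policy $a_n=f(x_n)$.

Let $P_x^\pi$ and $E_x^\pi$ be the law and the expectation determined by $\pi$ and $x_0=x$. Let $\mathcal F_n$ be generated by the history up to and including $a_n$. Given $\mathcal F_n$, the pair $(\delta_{n+1},x_{n+1})$ has law $q(\cdot|x_n,a_n)$. Put $T_0=0$ and $T_n=\delta_1+\dots+\delta_n$.

For $\alpha,t\ge0$ and measurable $v:X\to[0,\infty]$, define the following functions on $K$:
$$\tau_\alpha:=\int_0^\infty e^{-\alpha s}[1-H(s|\cdot)]\,ds,\qquad r_t:=\int_t^\infty[1-H(s|\cdot)]\,ds,\qquad P_\alpha v:=\int e^{-\alpha s}v(y)\,q(ds,dy|\cdot).\tag{2.3}$$
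Thus $\tau_\alpha\uparrow\tau_0=\tau$ as $\alpha\downarrow0$, and $P_\alpha1=1-\alpha\tau_\alpha$. We write $Qv$ for $P_0v$. The means of $(\delta-t)^+$ and $\min\{\delta,t\}$ are $r_t$ and $\tau-r_t$. Splitting the integrals at $t$ gives
$$(1-e^{-\alpha t})r_t\le\tau-\tau_\alpha\le\alpha t(\tau-r_t)+r_t,\qquad \tau-r_t\le e^{\alpha t}\tau_\alpha.\tag{2.4}$$
A family of holding time laws is uniformly integrable if and only if $r_t\to0$ uniformly over the family as $t\to\infty$.

The following regularity condition is needed only for the ratio criterion.

*Assumption (2.5).* There are $\varepsilon,\theta>0$ with $1-F(\theta|x,a,y)\ge\varepsilon$ for all $(x,a,y)\in K\times X$.

It implies, for $\alpha>0$ and $v\ge0$, that
$$\tau\ge\varepsilon\theta,\qquad P_\alpha v\le\lambda_\alpha Qv,\quad\text{where }\lambda_\alpha:=1-\varepsilon(1-e^{-\alpha\theta})<1.\tag{2.6}$$

## 3. Performance criteria

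Put $C_\alpha:=D+d\tau_\alpha$, $C:=C_0$ and $Z_n:=\sum_{k<n}C(x_k,a_k)$. The cost accrued by time $t$ is
$$Z(t):=\sum_{k\ge0}1_{\{T_k\le t\}}\big[D(x_k,a_k)+d(x_k,a_k)(\min\{T_{k+1},t\}-T_k)\big].\tag{3.1}$$
If the $T_n$ have a finite limit, nothing is charged after it. The **time-average cost** and the **ratio-average cost**, in the terminology of [1], are
$$J(\pi,x):=\limsup_{t\to\infty}\frac{E_x^\pi Z(t)}{t},\qquad \phi(\pi,x):=\limsup_{n\to\infty}\frac{E_x^\pi Z_n}{E_x^\pi T_n}.\tag{3.2}$$
We use $\phi$ only under Assumption (2.5), and read the quotient as $\infty$ when its numerator is infinite. For $\alpha>0$ the **discounted cost** is
$$V_\alpha(\pi,x):=E_x^\pi\sum_{n\ge0}e^{-\alpha T_n}C_\alpha(x_n,a_n)=\alpha\int_0^\infty e^{-\alpha t}E_x^\pi Z(t)\,dt.\tag{3.3}$$
The function $V_\alpha(x):=\inf_\pi V_\alpha(\pi,x)$ is nonincreasing in $\alpha$. A policy is *optimal* for a criterion if it minimizes that criterion at every initial state.

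LEMMA (3.4). *Let $U:[0,\infty)\to[0,\infty]$ be nondecreasing, and put $\hat U(\alpha):=\alpha^2\int_0^\infty e^{-\alpha t}U(t)\,dt$.*

a. $\limsup_{\alpha\downarrow0}\hat U(\alpha)\le\limsup_{t\to\infty}U(t)/t$.

b. *If $\hat U(\alpha)\to c\in(0,\infty)$ as $\alpha\downarrow0$, then $U(t)/t\to c$.*

Part (a) holds because a bound $U(t)\le R+ct$ gives $\hat U(\alpha)\le\alpha R+c$. Part (b) is Karamata's theorem [4, XIII.5]. In particular,
$$\limsup_{\alpha\downarrow0}\alpha V_\alpha(\pi,x)\le J(\pi,x).\tag{3.5}$$

*Remark (3.6).* Replacing $F(\cdot|x,a,y)$ by $H(\cdot|x,a)$ leaves $C$, $\tau$ and $Q$ unchanged. It therefore preserves $\phi$ for policies that ignore the holding times, as those of [13] do. The discounted optimality equation used in [13] belongs to this modified model, for which Assumption (2.5) is exactly the regularity assumption of [13].

## 4. The discounted case

We treat two settings at once.

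* In setting (S), $\mathcal L$ is the class of measurable functions $X\to[0,\infty]$, and "$x_n$ approaches $x$" means that $x_n=x$ for all $n$.
* In setting (W), $\mathcal L$ is the class of lower semicontinuous (l.s.c.) functions $X\to[0,\infty]$, and "$x_n$ approaches $x$" means that $x_n\to x$.

*Assumption (4.1).* In one of these settings, fixed from now on, the following hold whenever $x_n$ approaches $x$ and $a_n\in A(x_n)$.

a. If $C_1(x_n,a_n)$ is bounded, then a subsequence of $\{a_n\}$ converges to a point of $A(x)$.

b. If $a_n\to a\in A(x)$, $0<\alpha\le1$ and $v\in\mathcal L$, then $\tau_\alpha(x_n,a_n)\to\tau_\alpha(x,a)$, and $\liminf_nG(x_n,a_n)\ge G(x,a)$ for $G=D,\ d,\ P_\alpha v$.

The last inequality then also holds for $G=C_\alpha$ and for $G=Qv=\sup_{\alpha>0}P_\alpha v$. The three results below are standard in nature and are proved in the Appendix.

PROPOSITION (4.2). a. *The continuity and compactness hypothesis of* [13] *implies Assumption (4.1) in setting* (S). *That hypothesis is: for each $x$, the functions $D$, $d$ and $Qv$ (for bounded measurable $v\ge0$) are l.s.c. in $a$, $F(t|x,a,y)$ is continuous in $a$, and the sets $\{a\in A(x):D(x,a)\le r\}$ are compact.*

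b. *In setting* (W), *Assumption (4.1)(b) holds if $D$ and $d$ are l.s.c. and $q$ is weakly continuous on $K$.*

LEMMA (4.3). *Let $G:K\to(-\infty,\infty]$ be measurable, with $\{a\in A(x):G(x,a)\le r\}$ compact for all $x\in X$ and real $r$. Then $\inf_aG(\cdot,a)$ is measurable and is attained by some $f\in\mathbb F$.*

THEOREM (4.4). *Let Assumption (4.1) hold and let $0<\alpha\le1$.*

a. *$V_\alpha\in\mathcal L$, and there is $f_\alpha\in\mathbb F$ that attains the minimum in*
$$V_\alpha(x)=\min_{a\in A(x)}\{C_\alpha(x,a)+P_\alpha V_\alpha(x,a)\},\qquad x\in X.\tag{4.5}$$

b. *$V_\alpha(f_\alpha,\cdot)=V_\alpha$. If $V_\alpha(x)<\infty$, then $E_x^{f_\alpha}e^{-\alpha T_n}V_\alpha(x_n)\to0$.*

c. *Under Assumption (2.5), $\lambda^nE_x^\pi V_\alpha(x_n)\le\sum_{k\ge n}\lambda^kE_x^\pi C(x_k,a_k)$ for all $\pi$, $x$, $n$ and $\lambda\in[\lambda_\alpha,1)$.*

## 5. The average case

Define
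$$m_\alpha:=\inf_XV_\alpha,\qquad g:=\limsup_{\alpha\downarrow0}\alpha m_\alpha,\qquad h_\alpha:=V_\alpha-m_\alpha.\tag{5.1}$$
If $g<\infty$, then every $m_\alpha$ is finite, by monotonicity. Put $h(x):=\liminf_{\alpha\downarrow0}h_\alpha(x)$ in setting (S), and $h(x):=\liminf_{\alpha\downarrow0,\,y\to x}h_\alpha(y)$ in setting (W).

The first assumption is taken over from [2,3,17]. The second replaces the boundedness of $\tau$.

*Assumption (5.2).* $g<\infty$, and $h(x)<\infty$ for every $x\in X$.

*Assumption (5.3).*

a. There are $\gamma>g$ and $M\ge0$ such that $\gamma\tau\le C+M$ on $K$.

b. With the convention $0/0=0$,
$$\omega(t):=\sup_K\frac{(g-d)^+\,r_t}{D+\tau-r_t}\longrightarrow0\qquad\text{as }t\to\infty.$$

*Remark (5.4).* By (3.5), $g\le J(\pi,x)$ for all $\pi$ and $x$. Hence any number $\gamma$ exceeding the time-average cost of one policy exceeds $g$. Given $\gamma>g$, each of the following implies Assumption (5.3). Neither restricts the holding times at pairs with $d>\gamma$, apart from Assumption (2.5) in the first case.

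a. Assumption (2.5) holds, and the holding times are uniformly integrable on $\{d\le\gamma\}$. Indeed, $\gamma\tau-C\le(\gamma-d)^+\tau$, and $\tau-r_t\ge\varepsilon\theta$ for $t\ge\theta$.

b. For each $R$ there is $c$ such that $\int s^2H(ds|\cdot)\le c\tau$ on $\{d\le\gamma,\ D\le R\tau\}$. On that set $\tau\le c$ and $r_t\le c\tau/t$. Off it, the quotient defining $\omega$ is at most $g/R$, and $C\ge\gamma\tau$ if $R\ge\gamma$. This case allows arbitrarily short holding times, and arbitrarily long ones when $D/\tau$ grows with them.

Our main result is the following.

THEOREM (5.5). *Let Assumptions (4.1), (5.2) and (5.3) hold.*

a. *$\alpha m_\alpha\to g$, and $\alpha V_\alpha(x)\to g$ for every $x$, as $\alpha\downarrow0$.*

b. *The function $h$ belongs to $\mathcal L$ and satisfies*
$$h(x)\ge\min_{a\in A(x)}\{C(x,a)-g\tau(x,a)+Qh(x,a)\},\qquad x\in X.\tag{5.6}$$
*There is $f\in\mathbb F$ such that*
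$$h(x)\ge(C-g\tau+Qh)(x,f(x)),\qquad x\in X.\tag{5.7}$$

c. *Every $f\in\mathbb F$ satisfying (5.7) is time-average optimal. More precisely, for all $x$ and $\pi$,*
$$\lim_{t\to\infty}t^{-1}E_x^fZ(t)=g\le J(\pi,x).$$

d. *If Assumption (2.5) also holds, every such $f$ is ratio-average optimal: $\phi(f,x)=g\le\phi(\pi,x)$ for all $x$ and $\pi$.*

The proof uses three lemmas, all under the hypotheses of the theorem. The first is a one-sided substitute for uniform convergence of $C_\alpha$ and $\tau_\alpha$.

LEMMA (5.8). a. *$\gamma\tau_\alpha\le C_\alpha+M$ for all $\alpha\ge0$.*

b. *There are numbers $\eta(\alpha)$, defined for small $\alpha>0$ and tending to $0$ with $\alpha$, such that for $0\le\beta\le\alpha$ and $\rho\le g$,*
$$C_\alpha-\rho\tau_\alpha\le C_\beta-\rho\tau_\beta+\eta(\alpha)(D+\tau_\alpha)\quad\text{on }K.$$

*Proof.* Part (a) follows from $(\gamma-d)\tau_\alpha\le(\gamma-d)^+\tau\le D+M$. For (b), the inequalities (2.4) give
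$$(C_\alpha-\rho\tau_\alpha)-(C_\beta-\rho\tau_\beta)=(\rho-d)(\tau_\beta-\tau_\alpha)\le(g-d)^+(\tau-\tau_\alpha)\le[g\alpha t+\omega(t)]\,e^{\alpha t}(D+\tau_\alpha).$$
Take $t=\alpha^{-1/2}$. ∎

LEMMA (5.9). *Let $x_n$ approach $x$, $a_n\in A(x_n)$, $0\le\alpha_n\to0$ and $0\le\rho_n\to g$. Suppose that $c_n:=(C_{\alpha_n}-\rho_n\tau_{\alpha_n})(x_n,a_n)$ is bounded above. Then, along a subsequence, $a_n\to a\in A(x)$ and $\liminf_nc_n\ge(C-g\tau)(x,a)$.*

*Proof.* By Lemma (5.8)(a),
$$c_n\ge(1-\rho_n/\gamma)\,C_{\alpha_n}(x_n,a_n)-\rho_nM/\gamma.$$
Since $g<\gamma$, the numbers $C_{\alpha_n}(x_n,a_n)$ are bounded. By the same lemma, so are the numbers $\tau_{\alpha_n}(x_n,a_n)$. Let $L$ bound $(D+\tau_{\alpha_n})(x_n,a_n)$. As $C_1\le C_{\alpha_n}$ for large $n$, Assumption (4.1)(a) gives a subsequence with $a_n\to a\in A(x)$.

Fix a small $\alpha>0$. When $\alpha_n\le\alpha$, Lemma (5.8)(b) gives
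$$c_n\ge(C_\alpha-g\tau_\alpha)(x_n,a_n)-\eta(\alpha)L-|\rho_n-g|L.$$
By Assumption (4.1)(b), $\liminf_nc_n\ge(C_\alpha-g\tau_\alpha)(x,a)-\eta(\alpha)L$. Now let $\alpha\downarrow0$. ∎

LEMMA (5.10). *There are $h^{(k)}\in\mathcal L$ such that $h^{(k)}\uparrow h$ and $h^{(k)}\le h_\alpha$ for $0<\alpha<1/k$.*

*Proof.* In setting (W), take the l.s.c. envelope of $\inf_{\alpha<1/k}h_\alpha$. In setting (S), take this infimum itself; we check that it is measurable. Let $\Lambda$ be the countable set consisting of the positive rationals and the discontinuity points of the monotone function $\alpha\mapsto m_\alpha$. If $\alpha\notin\Lambda$ and rationals $\alpha_j$ decrease to $\alpha$, then $h_{\alpha_j}\le V_\alpha-m_{\alpha_j}\to h_\alpha$. So the infimum may be restricted to $\Lambda$. ∎

*Proof of Theorem (5.5).*

**Step 1: $\alpha m_\alpha\to g$.** We may assume $g>0$. As in the uniform Tauberian arguments of [8], we transfer a lower bound from one discount rate to all smaller ones.

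Let $0<\kappa<\rho<g$. Choose $\alpha\le1$ with $\alpha m_\alpha\ge\rho$ and $\eta(\alpha)\le\kappa$, and put $u:=V_\alpha-\rho/\alpha\ge0$. By (4.5), $u(x)\le(C_\alpha-\rho\tau_\alpha+P_\alpha u)(x,a)$ on $K$. Since $D+\tau_\alpha\le C_\beta+\tau_\beta$ for $\beta\le\alpha$, Lemma (5.8)(b) yields
$$u(x)+(\rho-\kappa)\tau_\beta(x,a)\le(1+\kappa)C_\beta(x,a)+P_\alpha u(x,a),\qquad(x,a)\in K,\quad0\le\beta\le\alpha.\tag{5.11}$$

Let $0<\beta\le\alpha$ and $V_\beta(x)<\infty$. Use $P_\alpha u\le P_\beta u$ and iterate (5.11) under $f_\beta$. The terms $E_x^{f_\beta}e^{-\beta T_k}\tau_\beta(x_k,a_k)$ telescope, and we get
$$u(x)+\frac{\rho-\kappa}{\beta}\big(1-E_x^{f_\beta}e^{-\beta T_n}\big)\le(1+\kappa)V_\beta(x)+E_x^{f_\beta}e^{-\beta T_n}u(x_n).$$
We have $V_\beta\ge V_\alpha\ge\max\{u,\rho/\alpha\}$. By Theorem (4.4)(b), both expectations therefore tend to $0$. It follows that $\beta m_\beta\ge(\rho-\kappa)/(1+\kappa)$ for every $\beta\le\alpha$. Letting $\rho\uparrow g$ and $\kappa\downarrow0$ gives $\liminf_{\beta\downarrow0}\beta m_\beta\ge g$.

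**Step 2: part (b).** By Lemma (5.10), $h\in\mathcal L$. Fix $x$. Choose $\alpha_n\downarrow0$ and $x_n$ approaching $x$ such that $h_{\alpha_n}(x_n)\to h(x)$. Put $a_n:=f_{\alpha_n}(x_n)$ and $\rho_n:=\alpha_nm_{\alpha_n}$, so that $\rho_n\to g$ by Step 1. With $c_n$ as in Lemma (5.9), equation (4.5) reads
$$h_{\alpha_n}(x_n)=c_n+P_{\alpha_n}h_{\alpha_n}(x_n,a_n).$$
Thus $c_n$ is bounded above, and we pass to the subsequence and the limit $a$ given by that lemma. When $\alpha_n<1/k$, the last term is at least $P_{1/k}h^{(k)}(x_n,a_n)$. Hence
$$h(x)\ge(C-g\tau+P_{1/k}h^{(k)})(x,a)\qquad\text{for every }k.$$
By monotone convergence, $h(x)\ge G(x,a)$, where $G:=C-g\tau+Qh$.

Now apply Lemma (5.9) with $x_n=x$, $\alpha_n=0$ and $\rho_n=g$. Together with the lower semicontinuity of $Qh(x,\cdot)$, it shows that the sets $\{a\in A(x):G(x,a)\le r\}$ are compact. Lemma (4.3) gives (5.6) and (5.7).

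**Step 3: part (c) and the rest of (a).** Let $f$ satisfy (5.7). Write $E=E_x^f$, $D_k=D(x_k,a_k)$ and $d_k=d(x_k,a_k)$. By Assumption (5.3)(a),
$$\big[(1-g/\gamma)C+Qh\big](y,f(y))\le h(y)+gM/\gamma,\qquad y\in X.$$
By induction, $h(x_k)$, $C(x_k,a_k)$ and $\tau(x_k,a_k)$ are integrable for every $k$. Hence $\sum_{k<n}(C-g\tau)(x_k,a_k)+h(x_n)$ is an $\mathcal F_n$-supermartingale.

Fix $t$ and put $I_k:=1_{\{T_k\le t\}}$, which is $\mathcal F_k$-measurable. Stop the supermartingale at the first $k$ with $T_k>t$. Since $h\ge0$,
$$E\sum_{k<n}I_k\big[D_k+(d_k-g)\delta_{k+1}\big]\le h(x).$$
Let $o_k:=I_k(T_{k+1}-t)^+$ be the overshoot, and let $Z^n(t)$ be the sum of the first $n$ terms of (3.1). Then
$$Z^n(t)=\sum_{k<n}I_k[D_k+d_k(\delta_{k+1}-o_k)],\qquad\sum_kI_k(\delta_{k+1}-o_k)\le t.$$
Consequently,
$$EZ^n(t)\le h(x)+gt+E\sum_{k<n}(g-d_k)^+o_k.$$

Take $b$ with $\omega(b)<1$. At most one $o_k$ is nonzero, and $o_k\le b+(\delta_{k+1}-b)^+$. Conditioning on $\mathcal F_k$, we obtain
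$$\begin{aligned}E\sum_{k<n}(g-d_k)^+o_k&\le gb+E\sum_{k<n}I_k(g-d_k)^+r_b(x_k,a_k)\\&\le gb+\omega(b)\,E\sum_{k<n}I_k\big[D_k+\min\{\delta_{k+1},b\}\big]\\&\le gb+\omega(b)\,[EZ^n(t)+t+b].\end{aligned}$$
Since $EZ^n(t)$ is finite, we may rearrange and then let $n\to\infty$. This gives
$$[1-\omega(b)]\,EZ(t)\le h(x)+[g+\omega(b)](t+b).$$
Letting $t\to\infty$ and then $b\to\infty$, we find $J(f,x)\le g$.

By (3.5), $g\le J(\pi,x)$ for every $\pi$. By (3.5) and Step 1, all three terms of $\alpha m_\alpha\le\alpha V_\alpha(x)\le\alpha V_\alpha(f,x)$ tend to $g$. This completes (a). If $g>0$, Lemma (3.4)(b) shows that $EZ(t)/t\to g$. If $g=0$, this limit follows from $J(f,x)\le0$.

**Step 4: part (d).** The supermartingale of Step 3 gives $E_x^fZ_n\le h(x)+gE_x^fT_n$. Since $n\varepsilon\theta\le E_x^fT_n<\infty$, we have $\phi(f,x)\le g$.

Suppose that $\phi(\pi,x)<\sigma<g$ for some $\pi$ and $x$, and now write $E=E_x^\pi$. Then every $EZ_n$ is finite, and $EZ_n\le\sigma ET_n$ for large $n$. Assumption (5.3)(a) gives $\gamma ET_n\le EZ_n+nM$. Hence $ET_n$ and $EZ_n$ are both $O(n)$.

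Choose $0<\kappa<\rho<g$ with $(1+\kappa)\sigma<\rho-\kappa$, and take $\alpha$ and $u$ as in Step 1. For $\lambda\in[\lambda_\alpha,1)$, inequality (5.11) with $\beta=0$ and (2.6) give
$$u(y)+(\rho-\kappa)\tau(y,a)\le(1+\kappa)C(y,a)+\lambda Qu(y,a)\quad\text{on }K.$$
Iterate this under $\pi$. The remainder $\lambda^nEu(x_n)$ tends to $0$ by Theorem (4.4)(c), because $u\le V_\alpha$ and $EZ_n=O(n)$. Put $S_n:=(1+\kappa)EZ_n-(\rho-\kappa)ET_n$. Then
$$0\le u(x)\le\sum_{n\ge0}\lambda^n(S_{n+1}-S_n)=(1-\lambda)\sum_{n\ge0}\lambda^nS_{n+1}.$$
For large $n$ we have $S_n\le-[\rho-\kappa-(1+\kappa)\sigma]\,\varepsilon\theta n$. So the right side tends to $-\infty$ as $\lambda\uparrow1$, a contradiction. ∎

*Remark (5.12).* We compare Theorem (5.5) with [13, Theorem (5.3)], using the model of Remark (3.6).

a. In [13] the relative value is printed as $V_\alpha-(1-\Delta_\alpha)m_\alpha$, where $\Delta_\alpha=\sup_KP_\alpha1\to1$. This quantity is at least $\Delta_\alpha m_\alpha$, so bounding it forces $m_\alpha$ and $V_\alpha(x)$ to stay bounded. Then $g=0$, and the hypotheses of [13] imply ours. The theorem as printed is thus contained in the case $g=0$ of Theorem (5.5).

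b. Suppose instead that the relative value is read as $V_\alpha-m_\alpha$, as in [5]. The proof in [13] uses uniform convergence of $\tau_\alpha$ to $\tau$. For bounded $\tau$, (2.4) shows that this is the same as uniform integrability of all the holding times. If that condition is added, Remark (5.4)(a) applies. The hypothesis $\phi(\pi^*,x^*)<\infty$ of [13] gives $g<\infty$, by Theorem (4.4)(c) with $n=0$ and $\lambda=\lambda_\alpha$. So Theorem (5.5) again applies, and identifies the optimal cost as $\lim\alpha m_\alpha$. If uniform integrability is not added, an optimal policy need not exist, by Corollary (6.2) below.

## 6. The converse

Fix a number $g>0$. Let $\mathcal S$ be a set of pairs $(d,H)$, where $d\ge0$ and $H$ is a distribution function on $[0,\infty)$ with finite mean. We assume that $\mathcal S$ is *regular*, that is, $1-H(\theta)\ge\varepsilon$ on $\mathcal S$ for some $\varepsilon,\theta>0$. The quantities in (2.3) are now written $\tau(H)$, $\tau_\alpha(H)$ and $r_t(H)$.

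Call an SMCM an *$(\mathcal S,g)$-model* if:

i. the holding time law does not depend on the next state, and at each $(x,a)$ either $(d(x,a),H(\cdot|x,a))\in\mathcal S$ or the holding time equals $1$;

ii. Assumption (4.1) holds in setting (S);

iii. $\alpha m_\alpha\to g$, and $\sup_{0<\alpha\le1}h_\alpha(x)<\infty$ for every $x$.

Every such model satisfies Assumptions (2.5) and (5.2). Consider two conditions on $\mathcal S$:

**(U1)** for some $\gamma>g$, the means $\tau(H)$ of the pairs with $d\le\gamma$ are bounded;

**(U2)** for every $\rho<g$, the laws $H$ of the pairs with $d\le\rho$ are uniformly integrable.

THEOREM (6.1). *For $g>0$ and regular $\mathcal S$, the following are equivalent.*

a. *$\mathcal S$ satisfies* (U1) *and* (U2).

b. *Every $(\mathcal S,g)$-model has a ratio-average optimal stationary policy.*

c. *Every $(\mathcal S,g)$-model has a time-average optimal stationary policy.*

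*If* (U2) *fails, there is an $(\mathcal S,g)$-model with countably many states and at most two actions per state in which, from a certain initial state, no policy minimizes $\phi$ and no policy minimizes $J$.*

Thus, among conditions on the running costs and holding time laws of regular models, the one supplied by Theorem (5.5) cannot be weakened. An individual model may of course have an optimal policy without satisfying it.

COROLLARY (6.2). *There is a countable SMCM with at most two actions per state, holding times at least $1$, $\tau\le2$, $g<\infty$ and $\sup_{0<\alpha\le1}h_\alpha(x)<\infty$ for all $x$, that has no optimal policy for either average criterion.*

*Proof.* Let $\mathcal S=\{(0,H_n):n\ge1\}$, where $H_n$ has mass $1-1/n$ at $1$ and mass $1/n$ at $n+1$. The means equal $2$, while $r_t(H_n)\to1$ as $n\to\infty$ for each $t\ge1$. So (U2) fails for $g=1$. ∎

*Proof of Theorem (6.1).*

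**Sufficiency.** Assume (a), and let $M'$ be the bound in (U1). In an $(\mathcal S,g)$-model, $\gamma\tau-C\le\gamma\max\{1,M'\}$. For $t\ge\max\{1,\theta\}$ and $0\le\rho<g$,
$$\varepsilon\theta\,\omega(t)\le\max\Big\{g\sup_{(d,H)\in\mathcal S,\ d\le\rho}r_t(H),\ (g-\rho)M'\Big\}.$$
Letting $t\to\infty$ and then $\rho\uparrow g$ verifies Assumption (5.3). Theorem (5.5) gives (b) and (c).

**Necessity of (U1).** If (U1) fails, choose $(d_n,H_n)\in\mathcal S$ with $d_n\le g+1/n$ and $\mu_n:=\tau(H_n)\ge n$. Take a single state and the discrete action set $\{1,2,\dots\}$. Action $n$ has the pair $(d_n,H_n)$ and the lump cost
$$D_n:=(g-d_n)^+\mu_n+\sqrt{\mu_n}.$$
Since $D_n\to\infty$, Assumption (4.1) holds. By the elementary renewal theorem, the stationary policy $n$ has
$$J=\phi=d_n+D_n/\mu_n=\max\{g,d_n\}+\mu_n^{-1/2}.$$
These values exceed $g$ and tend to $g$, so no stationary policy is optimal. By Theorem (4.4), $\alpha m_\alpha=\min_n[d_n+D_n/\tau_\alpha(H_n)]$, which decreases to $g$ as $\alpha\downarrow0$. Also $h_\alpha=0$. Hence this is an $(\mathcal S,g)$-model.

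**Necessity of (U2).** Suppose that (U2) fails for some $\rho<g$. We build a ladder whose rungs look cheap to the ratio criterion and expensive to the time-average criterion. Long detours keep the discounted values near $g/\alpha$.

*The constants.* There is $c>0$ such that, for every $t$, some $(d,H)\in\mathcal S$ has $d\le\rho$ and $r_t(H)\ge c\tau(H)$. If the means of the pairs with $d\le\rho$ are bounded, this follows from the failure of uniform integrability. Otherwise choose $\tau(H)\ge2t$ and $c=1/2$. By (2.4), such a pair satisfies
$$(g-d)[\tau(H)-\tau_\alpha(H)]\ge c_0\tau(H)\quad\text{for }\alpha\ge1/t,\qquad\text{where }c_0:=(g-\rho)c/2.$$
Put
$$\mu:=\varepsilon\theta,\qquad\ell:=1+\mu,\qquad s:=\min\{1,g,c_0\mu/6\},\qquad s_k:=\frac{sk}{k+1},\qquad\alpha_n:=\frac{s}{\ell(n+1)(n+2)}.$$
For $n\ge0$, let $(d_n,H_n)$ be such a pair for $t=1/\alpha_n$. Let $\mu_n:=\tau(H_n)\ge\mu$ and $p_n:=\mu/\mu_n$. The function $e_n(\alpha):=p_n(g-d_n)[\mu_n-\tau_\alpha(H_n)]$ satisfies
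$$0\le e_n(\alpha)\le g\mu,\qquad e_n(\alpha)\ge6s\ \text{ for }\alpha\ge\alpha_n,\qquad e_n(\alpha)\to0\ \text{ as }\alpha\downarrow0.\tag{6.3}$$
Choose $1>\beta_0>\beta_1>\dots$ tending to $0$ such that $\sum_{i<j}e_i(\alpha)\le1$ for $\alpha\le\beta_j$. Then choose integers $L_j\ge1$ so large that
$$e^{-\beta_{j+1}L_j}\Big[2^jL_j+\frac{g\mu}{1-e^{-\beta_{j+1}}}\Big]\le1.\tag{6.4}$$

*The model.* Let $k\ge1$ and $n\ge0$. Holding times equal $1$ and lump costs equal $0$ unless stated otherwise.

* At $w_k$ the running cost is $g+1$. One may go to $w_{k+1}$ or to $z_k$.
* At $z_k$ the running cost is $g+1/k$. One may stay or go to $(k,0)$.
* At $(k,n)$ one may *climb*, with running cost $g-s_k$. The next state is $(k,n)^*$ with probability $p_n$, and $(k,n+1)$ otherwise.
* At $(k,n)^*$ there is one action. It has the pair $(d_n,H_n)$ and the lump cost $(g-d_n)\mu_n$, and it leads to $(k,n+1)$.
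* At $(k,n)$ one may instead take a *detour of level $n$*, with lump cost $s_kn+1$. The process then passes through $L_n$ auxiliary one-action states to $(k,n+1)$. The last of them has lump cost $2^nL_n$. The running cost is $g$ throughout.

Conditions (i) and (ii) clearly hold. Since $T_n\to\infty$,
$$W_\alpha(\pi,x):=V_\alpha(\pi,x)-g/\alpha=E_x^\pi\sum_ne^{-\alpha T_n}(C_\alpha-g\tau_\alpha)(x_n,a_n).$$
Put $W_\alpha(x):=V_\alpha(x)-g/\alpha$.

We group the stages into *moves*. A move is a step from $w_k$ or $z_k$, a whole detour, or a climb together with the starred stage that may follow it. Every move lasts at least one unit of time. The *excess* of a move is its expected contribution to the sum above, discounted to the start of the move.

Only climbs can have negative excess. A climb from $(k,n)$ has mean duration $\ell$ and excess $b=-s_k(1-e^{-\alpha})/\alpha+e^{-\alpha}e_n(\alpha)$. By (6.3), for $\alpha\le1$,
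$$-s_k\le b\le-s_ke^{-\alpha}+e_n(\alpha),\qquad\text{and}\qquad b\ge s\ \text{ if }\alpha\ge\alpha_n.\tag{6.5}$$
For $\alpha<\alpha_0$, define $N=N(\alpha)\ge1$ by $\alpha_N\le\alpha<\alpha_{N-1}$. Then $\alpha\ell N(N+1)<s$.

*Claim 1: $W_\alpha\ge0$ for $\alpha<\alpha_0$.* Put $u(w_k)=u(z_k)=0$ and $u(k,n)=(s_k+1/N)\min\{n,N\}$, so that $0\le u\le N+1$. We check that, for every move, $u$ at its start is at most its excess plus the expected discounted value of $u$ at its end.

This is clear at $w_k$ and $z_k$. It holds for a detour because $u(k,n)\le s_kn+1$. For a climb, the expected discount factor is at least $1-\alpha\ell$. The expected discounted final value is therefore at least
$$u(k,n+1)-\alpha\ell(N+1)\ge u(k,n+1)-s/N.$$
If $n<N$, use $b\ge-s_k$ and $u(k,n+1)-u(k,n)=s_k+1/N$. If $n\ge N$, use $b\ge s$. The inequality follows in both cases.

Since $u$ is bounded, iteration gives $W_\alpha\ge u\ge0$ at the states where moves start. Every other state leads to one of these through stages with $C_\alpha-g\tau_\alpha\ge0$. This proves the claim.

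*Claim 2: $W_\alpha(x)$ is bounded as $\alpha\downarrow0$, for each $x$.* Climbing forever has total excess at most $g\mu/(1-e^{-\alpha})$. Given $(k,n)$ and $\alpha\le\beta_n$, choose $j\ge n$ with $\beta_{j+1}<\alpha\le\beta_j$. Climb to $(k,j)$, take the detour, and climb forever afterwards.

Let $\Gamma_i\le1$ be the expected discount factor on arrival at $(k,i)$. Then $\Gamma_j\le e^{-\alpha}\Gamma_i$ for $n\le i<j$. By (6.4) and (6.5),
$$W_\alpha(k,n)\le\sum_{i=n}^{j-1}\Gamma_i[-s_ke^{-\alpha}+e_i(\alpha)]+\Gamma_j(s_kj+2)\le-\Gamma_js_k(j-n)+1+\Gamma_j(s_kj+2)\le s_kn+3.$$
From any other state, some state $(k,n)$ can be reached in a fixed number of stages, at an excess bounded in $\alpha$. This proves the claim.

Claims 1 and 2 give $\alpha m_\alpha\to g$, and $h_\alpha\le W_\alpha$ for small $\alpha$. For $\alpha$ bounded away from $0$, $h_\alpha(x)\le V_\alpha(x)$ is bounded by monotonicity. So (iii) holds, and we have an $(\mathcal S,g)$-model.

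*Claim 3: $\inf_\pi\phi(\pi,w_1)=g_*:=g-s/\ell$, and the infimum is not attained.* Put $\psi:=C-g_*\tau$. A climbing stage at $(k,n)$ has $\psi=s/\ell-s_k$. The starred stage that may follow it contributes $p_n\mu_ns/\ell=\mu s/\ell$ in expectation. The two contributions add up to $s-s_k$. Every other stage has $\psi\ge s/\ell$.

A trajectory enters at most one ladder. Let $\xi:=\min\{s/\ell,\,s-s_k\}$ if it enters the $k$-th, and $\xi:=s/\ell$ if it enters none. Thus $\xi>0$. At least half of the first $n$ stages are unstarred. Charge each starred stage to the climb before it; the error at the last stage is at most $s$. For every $\pi$ we obtain
$$E_{w_1}^\pi Z_n-g_*E_{w_1}^\pi T_n\ge\frac n2E_{w_1}^\pi\xi-s,\qquad\frac n2\le E_{w_1}^\pi T_n\le\ell n.$$
Hence $\phi(\pi,w_1)\ge g_*+E_{w_1}^\pi\xi/(2\ell)>g_*$. For the policy that goes to $(k,0)$ and then always climbs, the same accounting gives $\phi\le g_*+2(s-s_k)$. This bound tends to $g_*$ as $k\to\infty$.

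*Claim 4: $\inf_\pi J(\pi,w_1)=g$, and the infimum is not attained.* Staying at $z_k$ costs $g+1/k$. It therefore suffices to refute $J(\pi,w_1)\le g$. Suppose that this holds. Then $E_{w_1}^\pi Z(t)\le R(t+1)$ for some $R$ and all $t\ge0$.

A trajectory contains at most one detour of level $j$. If that detour starts by time $t$, then $2^jL_j$ is paid by time $t+L_j$. The probability of this event is thus at most $R(t+L_j+1)/(2^jL_j)$. So the expected time $\Theta_j(t)$ spent in detours of level $j$ during $[0,t]$ satisfies
$$\Theta_j(t)\le\min\{t,L_j+1\}\,\frac{R(t+L_j+1)}{2^jL_j}\le4Rt\,2^{-j}.$$
Also $\Theta_j(t)\le L_j+1$. By dominated convergence, $\sum_j\Theta_j(t)=o(t)$.

Let $y_w$, $y_k$, $y_c$ and $y_d$ be $\alpha$ times the expected discounted time spent, respectively, at the states $w_i$, at $z_k$, in climbs (starred stages included), and in detours. Then
$$y_w+\sum_ky_k+y_c+y_d=1.\tag{6.6}$$
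By Lemma (3.4)(a), $y_d\to0$ as $\alpha\downarrow0$.

By (6.5), a climb from a level $n\ge N$ has excess at least $s/\ell$ times its expected discounted duration. A climb from a lower level falls short of this bound by at most $2s$, and there are at most $N$ such climbs. Therefore
$$\alpha W_\alpha(\pi,w_1)\ge y_w+\sum_k\frac{y_k}{k}+\frac s\ell\,y_c-2s\alpha N.$$
Here $\alpha N\to0$, and by (3.5) the left side has upper limit at most $0$. So $y_w$, $y_c$ and each $y_k$ tend to $0$.

Finally, $y_k\le P_{w_1}^\pi(z_k\text{ is visited})$. These probabilities are summable, because a trajectory visits at most one of the states $z_k$. Hence $\sum_ky_k\to0$, which contradicts (6.6). ∎

## Appendix

*Proof of Proposition (4.2).* a. Assumption (4.1)(a) follows from $D\le C_1$. By monotone convergence, $Qv(x,\cdot)$ is l.s.c. for every measurable $v\ge0$. Let $a_n\to a$ in $A(x)$, and put
$$\chi_n(y):=\int e^{-\alpha t}F(dt|x,a_n,y)=\alpha\int_0^\infty e^{-\alpha t}F(t|x,a_n,y)\,dt.$$
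By dominated convergence, $\chi_n$ converges pointwise to the corresponding function for $a$. For each $m$,
$$\liminf_nP_\alpha v(x,a_n)\ge\liminf_nQ\big(v\inf_{j\ge m}\chi_j\big)(x,a_n)\ge Q\big(v\inf_{j\ge m}\chi_j\big)(x,a).$$
The right side increases to $P_\alpha v(x,a)$ as $m\to\infty$. The same argument with $v=1$ and $1-\chi_n$ in place of $\chi_n$ shows that $P_\alpha1(x,\cdot)$ is also upper semicontinuous. Hence $\tau_\alpha(x,\cdot)$ is continuous. The modified model of Remark (3.6) also satisfies Assumption (4.1), since there $P_\alpha v=(1-\alpha\tau_\alpha)Qv$.

b. The function $(t,y)\mapsto e^{-\alpha t}$ is bounded and continuous, and $(t,y)\mapsto e^{-\alpha t}v(y)$ is nonnegative and l.s.c. The assertion follows from weak convergence. ∎

*Proof of Lemma (4.3).* We use the Arsenin–Kunugui theorem [7, Theorem 18.18]: a Borel subset of $X\times A$ with $\sigma$-compact $x$-sections has a Borel projection on $X$, and contains the graph of a measurable map defined on that projection.

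By compactness, the infimum $G^*(x):=\inf_aG(x,a)$ is attained. So $\{G^*\le r\}$ is the projection of $\{G\le r\}$, and is Borel. Apply the theorem again to $\{(x,a)\in K:G(x,a)=G^*(x)<\infty\}$. On $\{G^*=\infty\}$, use any member of $\mathbb F$. ∎

*Proof of Theorem (4.4).* For $v\in\mathcal L$, put $G:=C_\alpha+P_\alpha v\ge C_1$ and $\mathcal Tv:=\inf_aG(\cdot,a)$. Suppose that $x_n$ approaches $x$ and $G(x_n,a_n)\le r$. By Assumption (4.1), a subsequence of $\{a_n\}$ converges to some $a\in A(x)$ with $G(x,a)\le r$. Thus Lemma (4.3) applies to $G$, and in setting (W) the sets $\{\mathcal Tv\le r\}$ are closed. In both settings, $\mathcal Tv\in\mathcal L$.

The functions $v_n:=\mathcal T^n0$ increase to some $v\in\mathcal L$, and $v\le\mathcal Tv$. Iterating $v_{n+1}\le C_\alpha+P_\alpha v_n$ under an arbitrary policy gives $v\le V_\alpha$.

Suppose that $v(x)<\infty$, and let $a_n$ attain $\mathcal Tv_n(x)$. For $n\ge m$ we have $(C_\alpha+P_\alpha v_m)(x,a_n)\le v(x)$. Hence $\{a_n\}$ has a limit point $a\in A(x)$, and $(C_\alpha+P_\alpha v_m)(x,a)\le v(x)$ for every $m$. Letting $m\to\infty$ gives $\mathcal Tv(x)\le v(x)$. So $v=\mathcal Tv$.

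Let $f_\alpha\in\mathbb F$ attain $\mathcal Tv$. Iteration gives
$$v(x)=E_x^{f_\alpha}\sum_{k<n}e^{-\alpha T_k}C_\alpha(x_k,a_k)+E_x^{f_\alpha}e^{-\alpha T_n}v(x_n).$$
Therefore $v\ge V_\alpha(f_\alpha,\cdot)\ge V_\alpha\ge v$. The last term of the display tends to $0$ when $v(x)<\infty$. This proves (a) and (b).

For (c), (2.6) gives $v_{m+1}\le C+\lambda Qv_m$ on $K$. Iterating from stage $n$, we obtain
$$E_x^\pi v_m(x_n)\le\sum_{k\ge n}\lambda^{k-n}E_x^\pi C(x_k,a_k).$$
Let $m\to\infty$. ∎

## REFERENCES

[1] E. A. FEINBERG, *Constrained semi-Markov decision processes with average rewards,* Math. Methods Oper. Res. **39** (1994) 257–288.

[2] E. A. FEINBERG AND P. O. KASYANOV, *MDPs with setwise continuous transition probabilities,* Oper. Res. Lett. **49** (2021) 734–740.

[3] E. A. FEINBERG, P. O. KASYANOV AND N. V. ZADOIANCHUK, *Average cost Markov decision processes with weakly continuous transition probabilities,* Math. Oper. Res. **37** (2012) 591–607.

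[4] W. FELLER, *An Introduction to Probability Theory and Its Applications,* Vol. II, 2nd ed., Wiley, 1971.

[5] O. HERNÁNDEZ-LERMA, *Average optimality in dynamic programming on Borel spaces: Unbounded costs and controls,* Systems Control Lett. **17** (1991) 237–242.

[6] A. JAŚKIEWICZ, *On the equivalence of two expected average cost criteria for semi-Markov control processes,* Math. Oper. Res. **29** (2004) 326–338; with corrigendum, arXiv:1309.4928.

[7] A. S. KECHRIS, *Classical Descriptive Set Theory,* Springer-Verlag, 1995.

[8] E. LEHRER AND S. SORIN, *A uniform Tauberian theorem in dynamic programming,* Math. Oper. Res. **17** (1992) 303–307.

[9] F. LUQUE-VÁSQUEZ AND O. HERNÁNDEZ-LERMA, *Semi-Markov control models with average costs,* Appl. Math. (Warsaw) **26** (1999) 315–331.

[10] M. SCHÄL, *On the second optimality equation for semi-Markov decision models,* Math. Oper. Res. **17** (1992) 470–486.

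[11] M. SCHÄL, *Average optimality in dynamic programming with general state space,* Math. Oper. Res. **18** (1993) 163–172.

[12] L. I. SENNOTT, *Average cost semi-Markov decision processes and the control of queueing systems,* Probab. Engrg. Inform. Sci. **3** (1989) 247–272.

[13] O. VEGA-AMAYA, *Average optimality in semi-Markov control models on Borel spaces: Unbounded cost and controls,* Bol. Soc. Mat. Mexicana **38** (1993).

[14] O. VEGA-AMAYA AND F. LUQUE-VÁSQUEZ, *Sample-path average cost optimality for semi-Markov control processes on Borel spaces: Unbounded costs and mean holding times,* Appl. Math. (Warsaw) **27** (2000) 343–367.

[15] Q. WEI AND X. GUO, *New average optimality conditions for semi-Markov decision processes in Borel spaces,* J. Optim. Theory Appl. **153** (2012) 709–732.

[16] A. A. YUSHKEVICH, *On semi-Markov controlled models with an average reward criterion,* Theory Probab. Appl. **26** (1981) 796–803.

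[17] Y. ZHANG, *Average optimality for continuous-time Markov decision processes under weak continuity conditions,* J. Appl. Probab. **51** (2014) 954–970; arXiv:1401.4856.
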